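# RETRACE: Speed Limits for Single-Path Beam Tracking with Planar and Linear RISs

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconfigurable intelligent surface (RIS) that follows a mobile robot from received signal strength (RSS) alone can lose it. Bandit methods such as REMARKABLE bound the dynamic regret by the channel drift, but leave open how the tolerable speed depends on the size of the surface. This paper determines that dependence for a single-path channel, a surface of fixed orientation, and a worst-case trajectory with a known speed bound. Let $v$ be the speed in beamwidths per slot, at most a small constant. Let $s$ be the SNR at full gain, and put $\kappa=\min\{s,s^2\}$. For an $N\times N$ surface, the best long-run normalized gain is $\min\{1,N^{-2}e^{\Theta(\kappa/v)}\}$ up to constant factors, whereas a blind surface obtains $N^{-2}$. At fixed SNR the critical speed is therefore of order $1/\log N$. Sufficiently below it, the long-run regret per slot against a fixed 2-bit codebook is $O(v^{1/3})$. Sufficiently above it, every policy loses almost all of the gain. Linear surfaces behave differently. For them, a backtracking algorithm called RETRACE achieves long-run regret $O(v^{1/3})$ per slot at fixed SNR, uniformly in $N$.

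**Keywords:** reconfigurable intelligent surfaces, beam tracking, dynamic regret, lower bounds, mobile robots

## 1 Introduction

Alemdar et al. [1] steer a planar RIS with 2-bit phases toward a robot by selecting codewords from RSS feedback. Their algorithm, REMARKABLE, restarts a kernelized bandit to follow the channel. They state a dynamic regret bound of $\tilde O(B^{1/4}T^{3/4})$ for horizon $T$ and variation budget $B$. They leave both lower bounds and high mobility to future work.

For a robot moving at speed $v$, the budget is $O(vT)$. The bound then reads $v^{1/4}$ per slot, with a prefactor that depends on the kernel and the codebook. We ask how small that prefactor can be made, and at what speed tracking becomes impossible.

### 1.1 Mobile Tracking Challenges

• **Problem 1 (*escape*):** Noise occasionally makes a correct beam look wrong. While the surface searches, the robot keeps moving and the region to be searched grows.

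• **Problem 2 (*limited energy*):** A passive surface can widen its beam only by weakening it. A lower bound must cover all such patterns, including their sidelobes.

• **Problem 3 (*false alarms*):** A long search produces many false detections. Each must be dismissed quickly, without discarding the last correct position.

### 1.2 Proposed Approach

1) For Problems 1 and 2, we let the robot randomize its velocity on every time scale. In two dimensions, the total information that any policy collects during an escape is then bounded independently of $N$.

2) For Problem 3, we keep past detections on a stack and give each two chances to guide a later probe. False detections die out, while true ones build up a reserve that drives an expanding search. In one dimension this search catches the robot.

### 1.3 Summary of Contributions

All results concern one propagation path, a fixed orientation, and a known speed bound.

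(1) For an $N\times N$ surface and $v\le1$, no policy improves on the long-run gain of a blind surface by more than a factor $Ce^{C\kappa/v}$. When $v$ is at most a small constant, a 2-bit codebook matches this up to the constants, until the gain saturates (Theorem 1).

(2) For a linear surface at fixed SNR, a constant speed can be tracked however large $N$ is (Theorem 2).

(3) At fixed SNR, the best prefactor in a long-run guarantee of the form $v^{1/4}$ per slot is $\Theta((\log N)^{1/4})$ for planar surfaces and $O(1)$ for linear ones. The same holds with $1/3$ in place of $1/4$ (Corollary 1).

(4) If beams pointing near the robot meet the interference constraint, the long-run violation rate is at most of order $N^2e^{-c\kappa/v}$ for planar surfaces and $e^{-c\kappa/v}$ for linear ones, at sufficiently low speed (Corollary 2).

## 2 Related Work

• **Beam Selection with Bandits:** The analysis in [1] builds on the constrained restart method of Deng et al. [2]. Besbes et al. [3] established the rate $B^{1/3}T^{2/3}$ for finitely many arms, and we use their restarted Exp3 locally. Kernelized versions and lower bounds appear in [4, 5]. Those hard instances let the optimum jump anywhere, which a moving robot cannot do. Unimodal bandits [6] exploit local search in a changing environment, but need a slope toward the optimum that a pencil beam does not provide far from its target. Dorn et al. [7] evaluate geometry-aware RIS bandits at several speeds.

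• **Search and Tracking:** Kaspi et al. [8] and Zhou and Hero [9] locate a target of constant or piecewise constant velocity under measurement-dependent noise. Their criterion is resolution after a search, while ours is gain sustained indefinitely. McCulloch and Nahum [10] study the role of dimension in Bayesian tracking of a diffusing target, through a directed-polymer description. Lock times exponential in the loop SNR are classical for phase-locked loops [11]. We know of no earlier converse covering all beam patterns under bounded-speed motion that separates planar from linear arrays.

• **Borrowed Ideas:** Our hard trajectory adapts the multiscale construction of Häggström and Mossel [12] for the unpredictable paths of Benjamini, Pemantle and Peres [13]. The stack is inspired by sequential decoding [14] and by backtracking in noisy search [15].

## 3 Motivation for Designing RETRACE

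The following calculation is intuition only. In dimension $d$, a robot lost $t$ slots ago may occupy any of about $(1+vt)^d$ beam cells. A probe supplies information $\kappa$, shared among those cells. The total information about the robot is thus about $\kappa\sum_t(1+vt)^{-d}$.

• **Observation:** For $d=2$ the sum is of order $\kappa/v$. The robot should then escape with probability $e^{-\Theta(\kappa/v)}$, after which all $N^2$ cells must be searched. For $d=1$ the sum diverges, so escape may be preventable if false alarms can be handled.

## 4 Codebook Design

### 4.1 Beam Pattern

Let $d\in\{1,2\}$ and $N\ge2$. The surface has elements $m\in\{0,\dots,N-1\}^d$ at half-wavelength spacing, with coefficients $|\omega_m|\le1$. A direction $x$ is measured in beamwidths, that is, as $N/2$ times its direction cosines, with the fixed incident direction subtracted. Directions lie in the sector $\mathcal K=[-N/4,N/4]^d$, and $|x|$ is the maximum norm. The normalized pattern and gain are
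$$F(\omega,x)=N^{-d}\sum_m\omega_me^{-2\pi i\langle m,x\rangle/N},\qquad G(\omega,x)=|F(\omega,x)|^2\le1 .$$
Parseval's identity gives, for every configuration,
$$\int_{\mathcal K}G(\omega,x)\,dx\le1. \tag{1}$$
Independent uniform 2-bit phases give expected gain exactly $N^{-d}$. We call this the *blind* gain.

### 4.2 Two-Bit Codewords

Let $\mathcal X=\mathcal K\cap\frac1{64}\mathbb Z^d$. For each $z\in\mathcal X$, fix a codeword $\omega^z$ with entries in $\{\pm1,\pm i\}$ and $|F(\omega^z,z)|\ge0.9$. To see that one exists, rotate the ideal steering vector by a uniform phase $\phi$ and round each entry to the nearest allowed value. The mean of $\operatorname{Re}(e^{-i\phi}F)$ at $z$ is $2\sqrt2/\pi>0.9$.

**Lemma 1.** *Every $G(\omega,\cdot)$ is $2\pi$-Lipschitz. For $x\in\mathcal K$, the gain $G(\omega^z,x)$ exceeds $0.7$ if $|x-z|\le1/64$, and is below $0.3$ if $|x-z|\ge5$.*

*Proof.* Centering the indices does not change $|F|$. A centered index has mean absolute value at most $N/4$. Hence $|F|$ is $\pi/2$-Lipschitz in each coordinate, and $\pi$-Lipschitz overall. This gives the first two claims, since $(0.9-\pi/64)^2>0.7$.

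The unit steering vectors at $x$ and $z$ have inner product of modulus at most $1/(2|x-z|)$, by the Dirichlet kernel formula. The component of the unit vector $N^{-d/2}\omega^z$ orthogonal to the steering vector at $z$ has norm at most $\sqrt{0.19}$. Thus $|F(\omega^z,x)|\le\sqrt{0.19}+0.1<\sqrt{0.3}$ when $|x-z|\ge5$. ∎

## 5 Tracking Model

### 5.1 System Model

A *trajectory* is a sequence $x_0,x_1,\ldots\in\mathcal K$, fixed in advance, with $|x_t-x_{t-1}|\le v$. In slot $t$, a policy selects $\omega_t$ from past readings and its own randomness. It then reads
$$y_t=\big|\sqrt s\,e^{i\psi_t}F(\omega_t,x_t)+\xi_t\big|^2,\qquad \xi_t\sim\mathcal{CN}(0,1)\text{ independent}.$$
This is the RSS model of [1] with one path of constant strength. The Doppler phase $\psi_t$ does not affect the law of $y_t$. Policies know $N$, $s$ and $v$. Put
$$\kappa=\min\{s,s^2\},\qquad\bar\kappa=\min\{1,\kappa\}.$$

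Write $G_t=G(\omega_t,x_t)$ and $\mu=sG_t$. Given $G_t$, the reading has mean $1+\mu$ and density $e^{-y}\lambda_\mu(y)$, where $\lambda_\mu(y)=e^{-\mu}I_0(2\sqrt{\mu y})$. Its moment generating function is
$$\mathbb Ee^{\theta y}=(1-\theta)^{-1}e^{\mu\theta/(1-\theta)}\qquad(\theta<1).$$
It follows that
$$\log\mathbb Ee^{\theta(y-1-\mu)}\le\theta^2(1+2s)\qquad(|\theta|\le1/2). \tag{2}$$
Also $\log I_0(2\sqrt w)\ge\log(1+w)\ge\max\{0,w-w^2/2\}$. For a pure-noise reading $Y\sim\mathrm{Exp}(1)$, this gives
$$-\mathbb E\log\lambda_\mu(Y)\le\min\{\mu,\mu^2\}\le\kappa G_t. \tag{3}$$

### 5.2 Problem Formulation

The dynamic regret against the best codeword is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_{z\in\mathcal X}G(\omega^z,x_t)-G_t\Big].$$
The optimal long-run gain and regret are
$$\mathcal G_d=\sup_{\rm policy}\ \inf_{\rm traj.}\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb EG_t,\qquad \mathcal R_d=\inf_{\rm policy}\ \sup_{\rm traj.}\ \limsup_{T\to\infty}\frac{R(T)}T .$$
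Policies may use any passive configuration. Lemma 1 gives $\mathcal R_d\ge0.7-\mathcal G_d$.

Let $g_t(\omega)$ be the interference in excess of its threshold. We measure violation without cancellation, by $V(T)=\sum_{t\le T}\mathbb E[g_t(\omega_t)]_+$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The constant $c_0$ is absolute and sufficiently small.

## 6 Adaptive Beam Selection with RETRACE

### 6.1 Base Algorithm

Assume $v\le c_0\bar\kappa$. Set
$$\eta=\tfrac1{2000},\qquad M=(26\cdot64+1)^2,\qquad n=\Big\lfloor\frac{\eta}{2Mv}\Big\rfloor\ge1,\qquad W=Mn .$$
Time is divided into *frames* of $2W$ slots. The robot moves at most $\eta$ in a frame. A frame has a *center* $z\in\mathcal X$ and uses only the beams within distance $13$ of $z$. There are at most $M$ of these.

A beam *passes* in a half-frame if its first $n$ readings in that half average at least $1+0.4s$. The *local bandit* is Exp3 [16] on the frame's beams, with rewards $1-e^{-y_t/(1+s)}$. It is restarted every $\Delta=\lceil(\sigma v)^{-2/3}\rceil$ slots, where $\sigma=s/(2+s)$.

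A frame proceeds as follows.

1. Run the local bandit for the first $W$ slots.
2. If its most-played beam passes, run the local bandit afresh for the second half, and *return* that beam's grid point.
3. Otherwise, play each local beam $n$ times in the second half, filling any spare slots with $\omega^z$. Return the grid point of a passing beam, or return nothing if none passes.

### 6.2 Addressing Loss of Lock

A *token* records a returned point and the frame that returned it. Its *age* is the number of frames completed since then.

> **Algorithm 1: RETRACE**
>
> **Input:** $b=1$ for a planar surface, $b=2$ for a linear surface.
>
> **Initialization:** an empty stack.
>
> **for** each frame **do**
> 1. If the stack is empty, draw the center uniformly from $\mathcal X$.
> 2. Otherwise pop the top token, with point $z$ and age $a$. Draw the center uniformly from the points of $\mathcal X$ within distance $\eta a$ of $z$.
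> 3. Run the frame. If it returns a point, push $b$ tokens recording that point.

### 6.3 Performance Guarantees

**Theorem 1 (planar surfaces).** *Let $d=2$.*

*(a) Let $0<v\le1$. For every policy and every $T\ge N^2/v$, some trajectory has*
$$\frac1T\sum_{t\le T}\mathbb EG_t\le CN^{-2}e^{C\kappa/v}.$$
*The same bound holds for $\mathcal G_2$.*

*(b) If $v\le c_0\bar\kappa$, then on every trajectory RETRACE satisfies*
$$R(T)\le C\big[(v/\bar\kappa)^{1/3}+N^2e^{-c\kappa/v}\big]T+CN^2/v .$$

*(c) If $v\le c_0$, then $\mathcal G_2\ge c\min\{1,N^{-2}e^{c\kappa/v}\}$.*

Fix $s$ and let $N$ grow. For $v\le c\kappa/\log N$, the regret per slot tends to zero. For $C\kappa/\log N\le v\le1$, the gain is $O(1/N)$. A change of speed by a constant factor thus separates near-optimal tracking from almost total loss.

**Theorem 2 (linear surfaces).** *Let $d=1$.*

*(a) If $v\le c_0\bar\kappa$, then for every $N$ and every trajectory RETRACE satisfies*
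$$\limsup_{T\to\infty}R(T)/T\le C(v/\bar\kappa)^{1/3}.$$

*(b) If $0<v\le1$, then $\mathcal G_1\le C\big(N^{-1/2}+e^{-c(v/\kappa)^{1/3}}\big)$.*

For $s\le1$, the critical speed of a large linear surface is therefore of order $\kappa$, with no factor $\log N$.

**Corollary 1.** *Fix $s>0$ and $0<\alpha\le1/3$. As $N\to\infty$,*
$$\sup_{0<v\le1}\frac{\mathcal R_2}{v^\alpha}=\Theta\big((\log N)^\alpha\big),\qquad \sup_{0<v\le1}\frac{\mathcal R_1}{v^\alpha}=O(1).$$

The case $\alpha=1/4$ has the form of the guarantee in [1]. On this channel, and with $v$ known, its exponent can be improved and its dependence on the codebook reduced to a power of $\log N$. For the planar surface used in [1], that remaining dependence cannot be removed.

**Corollary 2.** *Let $v\le c_0\bar\kappa$. Suppose $g_t\le1$ on the codebook, and $g_t(\omega^z)\le0$ whenever $|z-x_t|\le21$. Then RETRACE satisfies*

- *$V(T)\le CN^2(e^{-c\kappa/v}T+1/v)$ for $d=2$;*
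- *$\limsup_TV(T)/T\le Ce^{-c\kappa/v}$ for $d=1$.*

## 7 Analysis of the Speed Limit

This section proves Theorems 1(a) and 2(b).

### 7.1 An Unpredictable Trajectory

Let $J=\lceil\log_2N\rceil$ and $\ell_j=2^j\lceil1/v\rceil$ for $1\le j\le J$. Put $v_j=v/(4j^2)$ for $j<J$, and $v_J=v/2$. Then $\sum_jv_j<v$. Draw independent velocities $U_{j,i}$, uniform on $[-v_j,v_j]^d$, and set
$$x_t=\operatorname{fold}\Big(\sum_{j=1}^J\sum_{u=1}^tU_{j,\lceil u/\ell_j\rceil}\Big).$$
Here fold applies to each coordinate the triangle wave of period $N$ and slopes $\pm1$ onto $[-N/4,N/4]$. Every realization is a trajectory.

Let $\mathcal F_t$ be generated by the policy's random seed, the first $t$ readings, and the velocities used up to slot $t$. Fix a time $t_0$ and condition on $\mathcal F_{t_0}$.

If $u\ge2\ell_j$, the unfolded position at time $t_0+u$ contains a whole term $\ell_jU_{j,i}$ that has not yet been drawn. This term is uniform on $[-r_j,r_j]^d$, where $r_j=v_j\ell_j$ satisfies
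$$2^j/(4j^2)\le r_j\le2N,\qquad r_J\ge N/2 .$$
An interval of length $2r_j$ meets at most $4r_j/N+2$ branches of the fold. Hence $x_{t_0+u}$ has conditional density at most $(2/N+1/r_j)^d\le(5/r_j)^d$.

By (1), any configuration that is conditionally independent of the undrawn velocities has expected gain at most $p_u$ in slot $t_0+u$, where
$$p_u=\begin{cases}1,&u<2\ell_1,\\(20j^22^{-j})^d,&2\ell_j\le u<2\ell_{j+1},\ j<J,\\(10/N)^d,&u\ge2\ell_J.\end{cases} \tag{4}$$

### 7.2 Comparison with Pure Noise

**Lemma 2.** *Let $H\ge1$ be an integer and $\Gamma=\sum_{u\le H}p_u$. For the random trajectory above, every policy satisfies, for all $T\ge H$,*
$$\frac1T\sum_{t\le T}\mathbb EG_t\le16e^4\,\frac\Gamma H\,e^{4\kappa\Gamma}.$$

*Proof.* We divide time into cycles and bound the gain and the length of each. Consider a cycle starting after slot $t_0$, and condition on $\mathcal F_{t_0}$.

Let $\mathbb P_0$ be the law under which the velocities are unchanged but all later readings are independent $\mathrm{Exp}(1)$ variables. Under $\mathbb P_0$, the configurations are independent of the undrawn velocities. Hence $\mathbb E_0G_{t_0+u}\le p_u$. The likelihood ratio of the true law to $\mathbb P_0$ after $u$ slots is
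$$\Lambda_u=\prod_{i=1}^u\lambda_{sG_{t_0+i}}(y_{t_0+i}).$$
End the cycle at $\tau=\min\{H,\inf\{u:\Lambda_u>4\}\}$.

*Gain.* The variable $G_{t_0+u}\mathbf 1\{\tau\ge u\}$ depends only on the velocities and the earlier readings. On $\{\tau\ge u\}$ we have $\Lambda_{u-1}\le4$. Therefore
$$\mathbb E\sum_{u\le\tau}G_{t_0+u}=\sum_{u\le H}\mathbb E_0\big[\Lambda_{u-1}G_{t_0+u}\mathbf 1\{\tau\ge u\}\big]\le4\Gamma .$$

*Length.* By (3), $\mathbb E_0[-\log\Lambda_H]\le\kappa\Gamma$. Since $\mathbb E_0[\log\Lambda_H]_+\le\mathbb E_0\Lambda_H=1$, the negative part of $\log\Lambda_H$ has mean at most $\kappa\Gamma+1$. Markov's inequality gives
$$\mathbb P_0(\Lambda_H<e^{-4-4\kappa\Gamma})\le1/4 .$$
The martingale maximal inequality gives $\mathbb P_0(\max_{u\le H}\Lambda_u>4)\le1/4$. Outside these two events, $\tau=H$ and $\Lambda_H\ge e^{-4-4\kappa\Gamma}$. Changing measure,
$$\mathbb E\tau\ge\tfrac12He^{-4-4\kappa\Gamma}.$$

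*Summation.* Start each cycle when the previous one ends. Both bounds hold conditionally at every start. The cycles begun before time $T$ have total length at most $T+H\le2T$. Their expected number is therefore at most $4Te^{4+4\kappa\Gamma}/H$. Multiplying by $4\Gamma$ proves the lemma. ∎

**Proof of Theorem 1(a).** Take $d=2$ and $H=\lceil N^2/v\rceil$. By (4),
$$\Gamma\le\frac Cv\Big(1+\sum_{j\ge1}j^42^{-j}\Big)+\frac{100H}{N^2}\le\frac Cv .$$
Lemma 2 gives the bound on average over trajectories, and hence for some trajectory. Fatou's lemma gives the bound on $\mathcal G_2$. ∎

**Proof of Theorem 2(b).** The claim is trivial for $v<\kappa$. Otherwise put $i=\min\{J,\lceil(v/\kappa)^{1/3}\rceil\}$ and $H=2\ell_i-1$. With $d=1$, (4) gives $\Gamma\le Ci^3/v$. Thus $\kappa\Gamma\le C$ and $\Gamma/H\le Ci^32^{-i}\le C2^{-i/2}$. Apply Lemma 2 and Fatou's lemma. ∎

## 8 Analysis of RETRACE

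Fix a trajectory, and assume $v\le c_0\bar\kappa$. We use three terms for frames.

- A frame is *aligned* if its center is within $7$ of the robot at its start, meaning the end of the preceding frame.
- A frame is *good* if it returns a point within $6$ of the robot at its end. Otherwise it is *bad*.
- A frame is *faulty* if it is bad and, in addition, it is aligned or returns a point.

The frame after a good frame is aligned, because it pops a token of age zero. A center drawn uniformly from $\mathcal X$ is aligned with probability at least $N^{-d}$.

Put
$$\varepsilon=(v/\bar\kappa)^{1/3},\qquad q=4Me^{-n\kappa/1200}\le Ce^{-c\kappa/v}\le C\varepsilon .$$
Decreasing $c_0$ makes both $\varepsilon$ and $q$ smaller than any prescribed absolute constant.

### 8.1 A Single Frame

**Lemma 3.** *Given the past and the center, a frame is faulty with probability at most $q$. If it is aligned, its expected regret is at most $C\varepsilon W$.*

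*Proof.* Say that a beam *deviates* in a half-frame if the average of its first $n$ readings there differs by at least $0.1s$ from the average of their conditional means. Apply (2) with $\theta=\pm s/(20(1+2s))$, and stop the resulting exponential supermartingale at the beam's $n$th play. The probability of a deviation is at most
$$2\exp\Big(-\frac{ns^2}{400(1+2s)}\Big)\le2e^{-n\kappa/1200}.$$
By a union bound, some beam deviates in some half with probability at most $q$.

Suppose none does. A passing beam then has gain above $0.3$ in some slot. By Lemma 1, it is within $5$ of the robot in that slot, and within $6$ at the end of the frame. An aligned frame includes the grid point nearest the robot's starting position, and this beam has gain above $0.7$ throughout. It passes if step 3 is reached. Hence the frame is not faulty.

Now consider the regret of an aligned frame. By Lemma 1, the best codeword of every slot is among its beams. The mean reward given to Exp3 is
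$$1-\frac{1+s}{2+s}e^{-\sigma G_t},$$
whose derivative in $G_t$ lies in $[\sigma/(2e),\sigma]$.

Over at most $\Delta$ slots, Exp3 has expected regret $O(\sqrt{\Delta M\log M})$ against each fixed arm [16]. The beam that is best at the start of those slots stays within $4\pi v\Delta$ of the best gain. Since $\sigma^2\ge\bar\kappa/9$, we have $\Delta\le W$ for small $c_0$. The expected regret of one run of the local bandit is therefore at most
$$CW\Big(\frac1{\sigma\sqrt\Delta}+v\Delta\Big)\le C\varepsilon W .$$

Step 3 is reached only if a beam deviates, or the most-played beam has gain below $0.5$ in some slot of the first half. In the latter case its gain is below $0.55$ throughout, so the first half incurs regret at least $0.15n$. Regret is nonnegative in every slot, so Markov's inequality bounds the probability of this case by $C\varepsilon$. Step 3 thus adds at most $C(\varepsilon+q)W$. ∎

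### 8.2 Planar Surfaces

**Proof of Theorem 1(b) and (c).** With $b=1$, a frame that returns nothing is followed by a uniform center. An unaligned frame is therefore followed by an aligned one with probability at least $p=N^{-2}/2$. An aligned frame is followed by an aligned one with probability at least $1-q$.

Let $\beta_k$ be the probability that frame $k$ is unaligned. Then $\beta_{k+1}\le q(1-\beta_k)+(1-p)\beta_k$, and summing gives
$$\sum_{k\le K}\beta_k\le\frac{qK+1}{p+q}. \tag{5}$$
Lemma 3 and $2W\le\eta/v$ now prove (b).

For (c), an aligned frame has expected average gain at least $0.7-C\varepsilon\ge1/2$. By (5),
$$\mathcal G_2\ge\frac p{2(p+q)}\ge c\min\{1,N^{-2}e^{c\kappa/v}\}.$$
In the remaining range $c_0\bar\kappa<v\le c_0$, the ratio $\kappa/v$ is bounded and the blind policy suffices. ∎

### 8.3 Linear Surfaces

Now let $d=1$ and $b=2$, and count time in frames. Call a token *true* if a good frame pushed it. Set $\delta=500^{-3}/2$.

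Suppose a true token with point $z$ and age $a$ is popped. The robot is within $6$ of some point $z^*$ of the interval $[z-\eta a,z+\eta a]\cap\mathcal K$. Every center within $1$ of $z^*$ is aligned. Either the interval has length at most $1$, or at least $64$ of its at most $128\eta a+1$ grid points are within $1$ of $z^*$. Consequently,
$$\mathbb P(\text{the frame is good}\mid\text{past})\ge\frac{1-q}{1+2\eta a}\ge\frac1{2+4\eta a}. \tag{6}$$

**Lemma 4 (recovery).** *Suppose $w\ge168$ and at most $w/4$ of the last $w$ frames were bad. Then, with conditional probability at least $1-\delta$, one of the next $4w$ frames is good.*

*Proof.* The last $w$ frames pushed at least $3w/2$ true tokens and popped at most $w$ tokens. So at least $w/2$ of these true tokens remain. All of them lie among the top $2w$ entries of the stack.

Suppose none of the next $4w$ frames is good and at most $w$ are faulty. These frames then push at most $2w$ tokens. Each of the remaining true tokens must be popped, because fewer than $4w$ tokens ever lie above it. Its age when popped is at most $5w$.

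By (6), the probability that the first $\lceil w/2\rceil$ such pops all occur and give bad frames is at most
$$\exp\Big(-\frac w{4+40\eta w}\Big)\le e^{-22}\le\delta/2 .$$
By Markov's inequality, more than $w$ faults occur with probability at most $4q\le\delta/2$. ∎

One good frame does not yet restore the reserve of tokens. The next lemma shows that it usually leads to lasting success. The proof uses this same statement at shorter horizons to repair each loss.

**Lemma 5 (persistence).** *Condition on any history ending in a good frame. With probability at least $1-\delta$, both of the following hold:*

*(i) for every $t$, at most $t/16$ of the next $t$ frames are bad;*

*(ii) the upper limit of the fraction of bad frames is at most $Cq$.*

*Proof.* Let $\mathsf P(h)$ be the claim that, after every such history, (i) holds for all $t\le h$ with probability at least $1-\delta$. The claim $\mathsf P(0)$ is trivial. We assume $\mathsf P(h')$ for all $h'<h$ and prove $\mathsf P(h)$.

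*Step 1: episodes.* Number the frames from the given good frame, which is frame $0$. Define a debt by $D_0=0$ and
$$D_t=\max\{0,\;D_{t-1}+8\cdot\mathbf 1\{\text{frame }t\text{ is bad}\}-1\}.$$
If $D_t=0$, then frame $t$ is good. Moreover, for every $u\le t$, at most $u/8$ of the last $u$ frames are bad.

Let $0=t_0<t_1<\cdots$ be the times of zero debt. The $k$th stretch $(t_{k-1},t_k]$ is either a single good frame or an *episode* that begins with a bad frame. Put $X_k=0$ in the first case and $X_k=t_k-t_{k-1}$ in the second. If an episode never ends, it has $X_k=\infty$ and all later $X$'s are set to zero.

In Steps 2 and 3, probabilities concerning $X_k$ are conditional on the history at $t_{k-1}$. Lemma 3 gives $\mathbb P(X_k>0)\le q$.

*Step 2: long episodes are rare.* Let $k\le h$, and let $L\ge21$ be an integer with $500L\le k-1$. Then $500L\le t_{k-1}$. Suppose the episode is still running after $L$ frames.

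The last $8L$ frames contain at most $7L/8+L\le2L$ bad ones. By Lemma 4, a good frame occurs within $32L$ further frames, except with probability $\delta$. At the first such frame, the debt is at most $7\cdot33L=231L$.

Apply $\mathsf P(462L)$ from that frame, which is allowed because $462L<h$. Except with probability $\delta$, the increments of the debt over the next $462L$ frames sum to at most
$$\tfrac8{16}\cdot462L-462L=-231L .$$
The episode then ends within $495L$ frames in total. Hence
$$\mathbb P(X_k>500L\mid X_k>L)\le2\delta=500^{-3}.$$
Iterating over $L=21\cdot500^j$ gives
$$\mathbb P(X_k>u)\le q\,(10500/u)^3\qquad(1\le u\le k-1).$$

*Step 3: summing the episodes.* Put $Z_k=\min\{X_k,k\}$. The tail bound gives, for $k\le h$,
$$\mathbb EZ_k\le\mathbb EZ_k^2=\sum_{u=0}^{k-1}(2u+1)\,\mathbb P(X_k>u)\le C_1q,$$
where $C_1$ is absolute and does not depend on $h$. Choose $c_0$ so that $4096C_1q\le\delta$. In particular $C_1q\le1/32$.

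Let $S_K$ be the sum of $Z_1,\dots,Z_K$ minus their conditional means. It is a martingale with $\mathbb ES_K^2\le C_1qK$. If $\sum_{k\le K}Z_k>K/16$, then $S_K>K/32$. Kolmogorov's inequality on each range $2^i\le K<2^{i+1}$ gives
$$\mathbb P\Big(\exists K\le h:\sum_{k\le K}Z_k>\frac K{16}\Big)\le\sum_{i\ge0}\frac{2^{i+1}C_1q}{(2^i/32)^2}=4096C_1q\le\delta. \tag{7}$$

Outside this event, $Z_k<k$, and so $X_k=Z_k$, for all $k\le h$. Frame $t\le h$ lies in a stretch of index $K\le t$. The number of bad frames up to $t$ is therefore at most $\sum_{k\le K}Z_k\le t/16$. This proves $\mathsf P(h)$.

*Step 4: the limit.* Estimate (7) now holds for all $h$, and hence for $h=\infty$. This proves (i). The increments of $S_K$ have bounded second moments, so $S_K/K\to0$ almost surely. Outside the event in (7), the fraction of bad frames thus has upper limit at most $C_1q$. ∎

**Proof of Theorem 2(a).** We first show that good frames occur infinitely often, almost surely. The fraction of faulty frames has upper limit at most $q$. If there were only finitely many good frames, the first $t$ frames would push at most $(2q+o(1))t$ tokens. The stack would then be empty infinitely often. But a frame that starts with an empty stack is good with conditional probability at least $(1-q)/N$. The conditional Borel–Cantelli lemma rules this out.

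Let $E$ be the event that the fraction of bad frames has upper limit at most $C_1q$. By Lemma 5, its conditional probability is at least $1-\delta$ after each good frame. By Lévy's zero–one law, the conditional probability of $E$ converges to $\mathbf 1_E$. So $E$ holds almost surely.

Every unaligned frame except the first follows a bad frame. By the reverse Fatou lemma, the expected fraction of unaligned frames has upper limit at most $C_1q$. Lemma 3 now gives $\limsup_TR(T)/T\le C\varepsilon+C_1q\le C\varepsilon$. ∎

### 8.4 The Corollaries

**Proof of Corollary 1.** Here constants may depend on $s$ and $\alpha$. If $v\le c/\log N$, Theorem 1(b) gives $\mathcal R_2\le Cv^{1/3}\le Cv^\alpha$. For larger $v$, we have $\mathcal R_2\le1\le C(v\log N)^\alpha$.

Conversely, take $v=C'/\log N$ with $C'$ large. Theorem 1(a) gives $\mathcal G_2\le C/N$, so $\mathcal R_2\ge1/2$ for large $N$.

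The linear case follows from Theorem 2(a) and $\mathcal R_1\le1$. ∎

**Proof of Corollary 2.** An aligned frame uses only beams within $7+13+\eta<21$ of the robot, so it causes no violation. Unaligned frames are counted by (5) for $d=2$, and in the proof of Theorem 2(a) for $d=1$. ∎

## 9 Conclusions and Future Work

On a single-path channel at fixed SNR, a planar RIS can follow a worst-case robot only up to a speed of order $1/\log N$ beamwidths per slot. A linear RIS can follow a constant speed at any size. This fixes, up to constants, the dependence on surface size in long-run guarantees of the form stated for REMARKABLE.

Here $s$ is the SNR after beamforming. The planar limit therefore matters when a larger surface is used to extend range or save power. An SNR of order $\log N$ already permits a constant speed.

The constants are not optimized and give no numerical prediction for small testbeds. The two constants in the exponent $\Theta(\kappa/v)$ do not match, and we have not shown that the local rate $v^{1/3}$ is optimal. Extending the algorithm to multipath, unknown speed, mechanical rotation, and interference constraints that are active near the robot remains open.

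## References

[1] K. Alemdar, A. Ghosh, V. Chaudhary, N. Shroff, and K. R. Chowdhury, "REMARKABLE: RIS-enabled mobile beamforming through kernalized bandit learning," *MobiHoc*, 2025.

[2] Y. Deng, X. Zhou, A. Ghosh, A. Gupta, and N. B. Shroff, "Interference constrained beam alignment for time-varying channels via kernelized bandits," *WiOpt*, 2022.

[3] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

[4] S. Iwazaki and S. Takeno, "Near-optimal algorithm for non-stationary kernelized bandits," *AISTATS*, 2025.

[5] X. Cai and J. Scarlett, "Lower bounds for time-varying kernelized bandits," *AISTATS*, 2025.

[6] R. Combes and A. Proutière, "Unimodal bandits: Regret lower bounds and optimal algorithms," *ICML*, 2014.

[7] Y. Dorn, C. Chen, and N. Xie, "Geometry-aware multi-armed bandits for antenna beam selection on spheres, tori, SO(3), and reconfigurable intelligent surfaces," arXiv:2605.13005, 2026.

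[8] Y. Kaspi, O. Shayevitz, and T. Javidi, "Searching with measurement dependent noise," arXiv:1611.08959, 2016.

[9] L. Zhou and A. Hero, "Resolution limits of non-adaptive 20 questions search for a moving target," arXiv:2206.08884, 2022.

[10] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144, 2026.

[11] A. J. Viterbi, "Phase-locked loop dynamics in the presence of noise by Fokker–Planck techniques," *Proceedings of the IEEE*, vol. 51, 1963.

[12] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions," *Annals of Probability*, vol. 26, 1998.

[13] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Annals of Probability*, vol. 26, 1998.

[14] F. Jelinek, "Fast sequential decoding algorithm using a stack," *IBM Journal of Research and Development*, vol. 13, 1969.

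[15] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing*, vol. 23, 1994.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, 2002.
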